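\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}

\title{A Short Proof of Perfect Recovery in Least Square Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reviewers grade on different scales, and calibration tries to undo these differences. For linear reviewers without noise, Tan, Wu, Bei and Xu stated that least square calibration is guaranteed to recover the true qualities exactly when some doubly-connected component of the review graph covers every item. Their necessity proof contracts the graph, reassigns the items, and uses an irrationality argument about square roots of primes. In this paper, we replace these steps by a one-paragraph construction: each item receives two powers of two, whose sum is its true quality and whose product is a competing solution. Sufficiency holds for every assignment. Necessity holds whenever no item is shared by three components, which includes all instances built in the original proof. This hypothesis cannot be dropped: two counterexamples show that the unrestricted equivalence is false as printed.
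\end{abstract}

\section{Introduction}\label{sec:intro}

A conference has to compare papers that were read by different people. A score of 6 may be high praise from one reviewer and a polite rejection from another, so the scores must first be brought to a common scale. The evidence for doing so comes from papers that several reviewers have read. It is therefore a basic question how much overlap an assignment needs before the common scale is determined.

Two lines of work bear on this question. The first studies calibration directly, often with an unknown linear scoring function for each reviewer \cite{Roos11,Tan21}. Its closest result is the main theorem of \citet[Theorem 3.4]{Tan21}, which describes perfect recovery in terms of \emph{double connectivity}. We know of no proof of that theorem other than theirs. The second line studies when overlapping local coordinate systems determine a global one, under the names of alignment \cite{Ye07,Zha09}, affine rigidity \cite{Gortler13} and scene analysis \cite{Whiteley89}. From it we borrow the picture of items as points and reviewers as lines.

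{\bf Summary of Contributions. }
We give a short, self-contained proof of both implications established in \cite{Tan21} (Theorem \ref{thm:main}). Sufficiency is their argument in geometric language: two points determine a line. The simplification is in necessity, the harder direction. We keep their idea of giving each component its own line and placing shared items at the crossings, and carry it out with the identity
\[
st=s\,(s+t)-s^2 .
\]
No primes, radicals or irrationality are needed. The graph is not contracted, no item is reassigned, and sufficiency is not invoked. The resulting instance has integer values and lives on the given assignment.

The statement itself needs a correction. The printed theorem is an equivalence about review graphs, but a review graph does not record whether two edges come from the same item. The proof in \cite{Tan21} treats the given assignment in one direction, and an assignment with a separate item for each edge in the other. We prove the equivalence for every graph whose edges are separate items, and each direction in greater generality. We do not prove it for unrestricted assignments, because there it is false (Proposition \ref{prop:false}).

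\section{Problem Formulation}

We use the noiseless linear model of \cite{Tan21}.

{\bf The Peer Review Problem. }
There are $N\ge 1$ items with pairwise distinct true qualities $x^*(i)\in\mathbb R$, and there are $M$ reviewers. An \emph{assignment} gives each reviewer $j$ a set $I_j\subseteq[N]$, so that every item has at least one reviewer. A set $S$ of reviewers \emph{covers} the items $C(S)=\bigcup_{j\in S}I_j$.

{\bf Scoring Functions. }
List the items of reviewer $j$ as $I_j^1,I_j^2,\dots$ in increasing order of quality. Her scores are $y_j^\ell=a_j\,x^*(I_j^\ell)+b_j$, where $a_j>0$ and $b_j$ are unknown.\footnote{The definition in \cite{Tan21} permits $a_j=0$, but each reviewer's scores are also required to be strictly increasing. This forces $a_j>0$ for every reviewer who contributes a constraint.}

{\bf Design Goal. }
From the assignment and the scores, we wish to find $x^*$ up to a choice of origin and unit.

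\section{Perfect Recovery and Double Connectivity}

\subsection{The Characterization}

In this model, least square calibration (LSC) returns any solution $x\in\mathbb R^N$ of the following linear program.

\medskip
\noindent\rule{\linewidth}{0.75pt}
\textbf{LSC for noiseless linear scores}
\begin{equation}\label{lp}
\begin{aligned}
&x(I_j^\ell)-x(I_j^{\ell-1})\ge 1
&&\forall j\in[M],\ 2\le \ell\le |I_j|,\\
&\frac{x(I_j^\ell)-x(I_j^{\ell-1})}{y_j^\ell-y_j^{\ell-1}}
=\frac{x(I_j^{\ell+1})-x(I_j^{\ell})}{y_j^{\ell+1}-y_j^{\ell}}
&&\forall j\in[M],\ 2\le \ell\le |I_j|-1.
\end{aligned}
\end{equation}
\hrule
\medskip

The next two definitions follow \cite{Tan21}. We add names for the properties of a single assignment, to keep them apart from the properties of its graph.

\begin{definition}[Perfect Recovery and Resilience]
A vector $x$ is a \emph{perfect recovery} if $x=ax^*+b$ for some constants $a>0$ and $b$. An assignment is \emph{resilient} if, for all true qualities and scoring functions, every solution of LP \eqref{lp} is a perfect recovery. The \emph{review graph} induced by an assignment joins each pair of distinct reviewers $j,k$ by $|I_j\cap I_k|$ edges. A review graph is \emph{recovery-resilient} if every assignment inducing it is resilient.
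\end{definition}

\begin{definition}[Doubly-Connected Components]
The procedure \texttt{Repeat-Union2} starts with each reviewer in a separate set. As long as two current sets satisfy $|C(S_1)\cap C(S_2)|\ge2$, it merges such a pair. Any set that can arise is a \emph{doubly-connected component}. The assignment is \emph{doubly covered} if one of these components covers $[N]$.
\end{definition}

Fix any run of the procedure, and call the sets left at its end the \emph{final components}. They partition the reviewers, and any two of them cover at most one common item.

An \emph{edge assignment} is one in which each item has at most two reviewers. Equivalently, different edges of the review graph come from different items. Every review graph is induced by an edge assignment: create one item per edge, and any number of items with a single reviewer.

\begin{theorem}\label{thm:main}
Every doubly covered assignment is resilient. Conversely, a resilient assignment is doubly covered, provided each item is covered by at most two final components. In particular, an edge assignment of any review graph is resilient \emph{if and only if} it has a doubly-connected component covering all items.
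\end{theorem}

\begin{proof}[Proof Sketch]
Plot item $i$ at $(x^*(i),x(i))$. The program puts each reviewer's items on a line, and two shared items force two lines to coincide. This gives sufficiency. For necessity, label the final components by powers of two, and plot an item shared by components $s$ and $t$ at $(s+t,st)$. Each component then lies on a line whose slope is its own label. The complete proof is in Appendix \ref{app:main}.
\end{proof}

For recovery-resilience of an arbitrary review graph $G$, the theorem immediately gives
\begin{align*}
&\text{every assignment inducing $G$ is doubly covered}\\
&\qquad\Longrightarrow\ \text{$G$ is recovery-resilient}\\
&\qquad\Longrightarrow\ \text{every edge assignment inducing $G$ is doubly covered.}
\end{align*}

\begin{remark}\label{rmk:compare}
Theorem \ref{thm:main} contains both parts of \cite[Appendix A.1]{Tan21}. The sufficiency part there proves our first sentence. The necessity part contracts each final component to one reviewer, passes to an edge assignment of the resulting simple graph, and builds a bad instance for that assignment. Such an assignment allows no merges, so by Theorem \ref{thm:main} it fails to be resilient exactly when no single reviewer holds every item. Our theorem also allows items with only one reviewer, and items with arbitrarily many reviewers drawn from two final components.
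\end{remark}

\subsection{Items Shared More Widely}

As printed, \cite[Theorem 3.4]{Tan21} asserts that recovery-resilience of $G$ is equivalent to $G$ having a doubly-connected component that covers all items, with no restriction on assignments. Both directions fail in this generality. The examples below play no role in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:false}
(a) Some doubly covered assignment has a review graph that is not recovery-resilient. (b) Some assignment that is not doubly covered has a recovery-resilient review graph.
\end{proposition}

The proof is in Appendix \ref{app:false}. Changing the quantifier over assignments does not rescue the printed statement. If the covering component is required for \emph{some} assignment inducing $G$, then (a) refutes sufficiency. If it is required for \emph{every} such assignment, then (b) refutes necessity. The assignment in (b) is itself resilient, so the proviso in Theorem \ref{thm:main} cannot be deleted either. Its graph contracts to $K_7$, which is not recovery-resilient by Theorem \ref{thm:main}. The reduction recalled in Remark \ref{rmk:compare} therefore does lose generality.

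\section{Connection to Other Problems}

The plot used above is familiar in two other fields. We record the links for context and credit; our proofs use none of the results in this section.

\subsection{Affine Rigidity}
Regard the sets $I_j$ as the hyperedges of a hypergraph whose vertices sit on the real line at the positions $x^*(i)$. Perfect recovery asks that a map which is affine on each hyperedge be affine globally. Apart from the requirement of positive slopes, this is one-dimensional affine rigidity in the sense of \citet{Gortler13}. The same question was studied earlier for aligning local charts in manifold learning \cite{Ye07,Zha09}, where gluing charts along a large enough overlap plays the role of our sufficiency argument.

\subsection{Lifting Point-Line Configurations}
Passing from $x^*(i)$ to $(x^*(i),x(i))$ is a \emph{lifting} in scene analysis. \citet{Whiteley89} determined by a counting condition when generic positions admit a nontrivial lifting, and \citet{Dewar26} recently gave a new proof. Resilience is a different requirement, since it concerns all distinct positions, including special ones. The proviso of Theorem \ref{thm:main} corresponds to configurations with no three concurrent lines, a class whose liftings are studied by \citet{Clarke24}. Proposition \ref{prop:false}(b) builds on the classical fact that the Fano plane cannot be drawn with real straight lines. We add reviewers so that the review graph alone enforces its incidences.

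\section{Conclusion}
Double connectivity guarantees perfect recovery because two points determine a line. When no item is shared by three final components, comparing sums with products shows that it is also necessary. Without that restriction, incidence theorems of the real plane can force recovery even though no further merge is possible. It would be interesting to determine the computational complexity of recognizing resilient assignments in general.

\appendix

\section{Missing Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{theorem*}[Restatement]
Every doubly covered assignment is resilient. Conversely, a resilient assignment is doubly covered, provided each item is covered by at most two final components. In particular, the two properties are equivalent for edge assignments.
\end{theorem*}

\begin{proof}
Plot item $i$ at $(x^*(i),x(i))$. These points are distinct because the true qualities are. Call a line \emph{rising} if its slope is positive, so that $x$ is a perfect recovery exactly when all points lie on one rising line. Reviewer $j$'s score differences are $a_j$ times the differences in $x^*$, so her equality constraints say that the segments joining her consecutive points have equal slopes. Thus:
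\begin{quote}
$(\star)$\ \ $x$ solves LP \eqref{lp} if and only if each reviewer's points lie on a rising line, at heights at least $1$ apart.
\end{quote}

\textbf{Proof of Sufficiency. }
Let $x$ be a solution. By $(\star)$, the points of $C(S)$ lie on a rising line when $S$ is a single reviewer. Every merge preserves this property, since lines with two common points coincide. If $C(S)=[N]$, then $x$ is a perfect recovery.

\medskip
\textbf{Proof of Necessity. }
The case $N=1$ is trivial, so let $N\ge2$. Label the final components with distinct powers of two. Give each item the labels of the final components covering it; if there is only one, add a power of two used nowhere else. Two final components share at most one item, so different items receive different pairs. For the item $i$ with pair $\{s,t\}$, set
\[
x^*(i)=s+t,\qquad x(i)=st .
\]
The true qualities are distinct by uniqueness of binary expansions. The items covered by the component labeled $s$ lie on the rising line $x=s\,x^*-s^2$, at distinct integer heights, so $x$ is a solution by $(\star)$. By resilience, all points lie on one line. A final component covering two or more items must have the slope of that line as its label, so there is at most one such component. Moreover, every item $i$ is covered by such a component. Otherwise $x(i)$ occurs in no constraint, and resetting it to the value of another item gives a solution that is not a perfect recovery. Hence one component covers $[N]$.

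\medskip
In an edge assignment each item has at most two reviewers, so the proviso holds automatically.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}\label{app:false}

\begin{proposition*}[Restatement]
(a) Some doubly covered assignment has a review graph that is not recovery-resilient. (b) Some assignment that is not doubly covered has a recovery-resilient review graph.
\end{proposition*}

\begin{proof}
\textbf{Proof of (a). }
Consider two assignments of four items to three reviewers:
\[
\bigl(\{1,2,3\},\{1,2,4\},\{3,4\}\bigr)
\qquad\text{and}\qquad
\bigl(\{1,2,3\},\{1,2\},\{1,4\}\bigr).
\]
Both induce a triangle in which the edge between the first two reviewers is doubled. The first assignment is doubly covered. The second is not resilient: for $x^*=(1,2,3,4)$, the vector $x=(1,2,3,5)$ solves LP \eqref{lp} and is not a perfect recovery. The example also applies if merges are triggered by two \emph{edges}, as in the informal description in \cite{Tan21}, since this graph then merges into a single component.

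\medskip
\textbf{Proof of (b). }
We use the Sylvester--Gallai theorem \cite{Aigner18}: if a finite set of points in $\mathbb R^2$ is not collinear, then some line contains exactly two of them.

Take indices modulo $7$, and let $T_k=\{k,k+1,k+3\}$. Every nonzero residue is a difference of two elements of $\{0,1,3\}$ in exactly one way. So any two of these triples meet in exactly one residue, and any two residues lie in a common triple. For each $k$, create three items $p_k,q_k,r_k$ and three reviewers with the following items:
\[
A_k:\ \{p_k,p_{k+1},p_{k+3},q_k,r_k\},\qquad
B_k:\ \{p_k,q_k\},\qquad
B'_k:\ \{p_k,r_k\}.
\]
Each group $\{A_k,B_k,B'_k\}$ covers five items, and two different groups cover just one common item. No merge can therefore join different groups, and no component covers all $21$ items.

Let $G$ be the review graph. The following facts concern only edge multiplicities, so they hold in \emph{every} assignment inducing $G$:
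\begin{enumerate}
\item[(i)] $A_k$ shares two items with $B_k$ and two with $B'_k$.
\item[(ii)] $B_k$ and $B'_k$ share exactly one item, and $B_k$ shares none with $B_l$ for $l\ne k$.
\item[(iii)] If $k\in T_l$, then $A_l$ shares an item with $B_k$ and an item with $B'_k$.
\end{enumerate}
Take any such assignment, any true qualities and scoring functions, and any solution $x$. Plot the items as before. By (i) and $(\star)$, the points of $A_k$, $B_k$ and $B'_k$ lie on a common rising line $\lambda_k$. Let $u_k\in\lambda_k$ be the point shared by $B_k$ and $B'_k$. By (ii), these seven points are well defined and distinct.

We claim that $u_k\in\lambda_l$ whenever $k\in T_l$. This is clear if $\lambda_l=\lambda_k$. Otherwise the two lines have at most one common point. The two items given by (iii) lie on both lines, so they are the same item. That item belongs to both $B_k$ and $B'_k$, so its point is $u_k$, which proves the claim.

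Any two residues lie in a common triple, so the line through any two of the points $u_k$ contains a third. By the Sylvester--Gallai theorem, all seven are collinear. Each $\lambda_l$ contains three of them, so the seven lines coincide. Every item has a reviewer and hence lies on this rising line. Thus $x$ is a perfect recovery, and $G$ is recovery-resilient.
\end{proof}

\end{document}
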